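# QUADRATICALLY MANY UPDATES EXPOSE CHRONOLOGY: THE EXACT COST OF EXTRACTING HISTORY INTERACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential updates create order-sensitive interactions among $r$ histories at order $\eta^r$ in the step size. The connected chronology theorem of Anonymous (2026) isolates such an interaction with $2^{r-1}$ trajectories and leaves minimality open. We determine the optimal cost. A Lie word whose $i$th letter has bracket depth $d_i$ can be extracted with $2^{d_i}$ forward calls to update $i$, at the same order of accuracy and under weaker regularity. No adaptive randomized procedure can save a single call, even for gradient descent on well-conditioned least-squares losses. For balanced words the total is at most $9r^2/8$. We then characterize all budgets that permit extraction of some interaction of historical support $r$, at any perturbative order. The answer is a Kraft inequality, and it shows that every connected interaction costs at least $r^2$ updates. If only ordinary forward trajectories are available, $r+1$ of them suffice when histories may be replayed, whereas $2^{r-1}$ are necessary without replay. Finally, every Lie word, including the cheapest, generically survives in the DeepLinear predictor when keys have dimension at least three.

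## 1 INTRODUCTION

A test-time learner takes gradient steps while it reads (Sun et al., 2025), so one history can affect how the next is written. Anonymous (2026), which we call the source paper, proves two general results about this effect. Its Theorem 2.1 shows that a joint response to $r$ histories is $O(\eta^r)$. Its Theorem 2.2 isolates the connected part at that order: expanding a Lie word into $2^{r-1}$ signed processing orders cancels all lower-order terms. Its Appendices D.1 and N note that this count is not shown to be minimal. We ask how many updates the measurement requires.

Four histories show the main phenomenon. The permutation contrast uses eight trajectories for both $[4,[3,[2,1]]]$ and $[[1,2],[3,4]]$. We prove that the optimal costs are 22 and 16 updates, respectively. The gap grows with $r$. Fully nested words require exponentially many updates under every method, while balanced words require only quadratically many. The lower bounds follow one chain:

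$$\boxed{\text{update calls}\ \ge\ \text{coefficient rank}\ \ge\ 2^{\text{number of independent branches}}.}$$

**Contributions.** We prove (i) an extraction theorem with the exactly optimal number of calls to each update; (ii) an exponential separation between forward trajectories with and without replay; (iii) a complete description of the feasible budgets at support $r$, through a Kraft inequality for Lie polynomials; and (iv) generic survival of every Lie word in DeepLinear.

Table 1: **Cost of a connected support-$r$ interaction.** The constructions use a balanced word and have remainder $O(\eta^{r+1})$. Here $r^2\le Q(r)\le 9r^2/8$. With shared prefixes, the first row still needs at least $2^{r-1}$ calls.

| Method | Access | Readouts | Update calls | Calls at $r=16$ |
|---|---|---|---|---|
| Source Theorem 2.2 | each history once per run | $2^{r-1}$ | $r2^{r-1}$ | 524,288 |
| Theorem 2.1(c) | forward runs with replay | $r+2$ | $Q(r)(r+1)(r+2)/4$ | 19,584 |
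| Theorem 2.1(a) | forward calls and state arithmetic | 2 | $Q(r)$ | 256 |
| Lower bound, Corollary 3.2 | arbitrary adaptive calls | unlimited | $Q(r)$ | 256 |

## 2 CHRONOLOGY CAN BE EXTRACTED AT OPTIMAL COST

Fix $r\ge2$. A *learner* consists of an initial state $\theta_0\in\mathbb R^N$, a scalar readout $h$, and updates

$$\Phi_i^\eta=\mathrm{Id}+\eta X_i+\eta^2R_i^\eta,\qquad 1\le i\le r,$$

for small $\eta>0$. Update $i$ is *$C^k$-regular* if $X_i\in C^k$ and $R_i^\eta$ is bounded in $C^k$ on compact sets, uniformly in $\eta$. The learner is *smooth* if this holds for all $i,k$ and $h\in C^\infty$. Our constructions are local and apply to vector readouts coordinate by coordinate.

For a word $w=x_{i_1}\cdots x_{i_m}$, let $\theta_w$ be the state reached from $\theta_0$ by applying $i_1$ first and $i_m$ last. Put $\mathcal L_Xf=Df\,X$ and $[X,Y]=DY\,X-DX\,Y$, so that $[\mathcal L_X,\mathcal L_Y]=\mathcal L_{[X,Y]}$. A real noncommutative polynomial $P=\sum_wP_w\,w$ defines the *interaction*

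$$I_P=\big(P(\mathcal L_{X_1},\dots,\mathcal L_{X_r})h\big)(\theta_0).$$

We call $P$ *connected* if it is a Lie polynomial. It has *full support* if $P\ne0$ and each of its words contains all $r$ letters, possibly with repeats.

A *Lie word* $\tau$ is a bracketing of distinct letters, or equivalently a binary tree with labelled leaves. The depth $d_i$ is the number of brackets enclosing $x_i$. Write $X_\tau$ for the corresponding bracket of fields, and

$$\Lambda(\tau)=\sum_i2^{d_i}.$$

**Procedures.** A *procedure* receives $\eta$ and $\theta_0$. It may evaluate the updates and the readout at arbitrary, adaptively chosen states, using randomness and any measurable computation. It has *budget* $(n_0;n_1,\dots,n_r)$ if it always makes at most $n_0$ calls to $h$ and $n_i$ calls to $\Phi_i^\eta$. It *extracts* $P$ if, for every smooth learner, its output converges in probability to $I_P$ as $\eta\to0$.

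**Virtual updates.** We treat the difference between two processing orders as a new update, and then recurse:

$$\Phi_{x_i}=\Phi_i^\eta,\qquad
\Phi_{[\mu,\nu]}(\theta)=\theta+\Phi_\nu(\Phi_\mu(\theta))-\Phi_\mu(\Phi_\nu(\theta)).\tag{1}$$

This uses no derivative, no inverse update, and no change of step size.

**Theorem 2.1 (Optimal chronology extraction).** *Let $\tau$ be a Lie word on $x_1,\dots,x_r$.*

*(a) Construction. Suppose update $i$ is $C^{d_i+1}$-regular for each $i$, and $h\in C^2$. Then, uniformly on compact sets,*

$$h\circ\Phi_\tau-h=\eta^r\mathcal L_{X_\tau}h+O(\eta^{r+1}).$$

*One evaluation of $\Phi_\tau$ makes $2^{d_i}$ calls to update $i$.*

*(b) Optimality. Every procedure that extracts $\tau$ has $n_i\ge2^{d_i}$ for each $i$. This remains true if $h$ is linear and known, all other updates are known, and the updates are gradient steps on least-squares losses with Hessian spectra in $[1,7]$.*

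*(c) Replay. Suppose the updates are $C^r$-regular and $h\in C^{r+1}$. There are explicit words $w_0,\dots,w_r$, depending only on $\tau$, with lengths $|w_s|=(s+1)\Lambda(\tau)/2$, such that*

$$\sum_{s=0}^r(-1)^s\binom{r+1}{s+1}h(\theta_{w_s})-h(\theta_0)=\eta^rI_\tau+O(\eta^{r+1}).$$

*(d) No replay. Suppose $h$ may be evaluated only at states $\theta_w$ for words with no repeated letter. Then extracting any nonzero multilinear Lie polynomial in $r$ letters requires at least $2^{r-1}$ readouts.*

Part (a) recovers the leading term of source Theorem 2.2 with the same order of remainder. That theorem assumes $C^r$-regular updates and a $C^{r+1}$ readout. Since $d_i\le r-1$, our assumptions are weaker for every word. A balanced word needs only $\lceil\log_2r\rceil+1$ derivatives of the updates.

For the fully nested words used in the source experiments, part (b) gives the exact cost $3\cdot2^{r-1}-2$. Parts (c) and (d) settle the minimality question for its contrast: $2^{r-1}$ trajectories are optimal among permutation contrasts, and replay reduces the number to $r+1$. Proofs are in Appendices A, B and D.

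Theorem 2.1 concerns individual Lie words. A linear combination of words, or a higher-order interaction with repeated histories, could in principle be cheaper than all of them. The next section rules this out for connected interactions.

## 3 HISTORICAL SUPPORT SETS A MINIMUM BUDGET

For a positive integer $n$, let $\lfloor n\rfloor_2$ be the largest power of two not exceeding $n$.

**Theorem 3.1 (Budget law).** *Let $n_0,\dots,n_r$ be positive integers.*

*(a) Some connected full-support polynomial can be extracted with update budget $(n_1,\dots,n_r)$ and unlimited readouts if and only if*

$$\sum_{i=1}^r\frac1{\lfloor n_i\rfloor_2}\le1.\tag{2}$$

*When (2) holds, a Lie word can be extracted with two readouts.*

*(b) Some full-support polynomial, connected or not, can be extracted with budget $(n_0;n_1,\dots,n_r)$ if and only if*

$$\frac1{\lfloor n_0\rfloor_2}+\frac12\sum_{i=1}^r\frac1{\lfloor n_i\rfloor_2}\le1.\tag{3}$$

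*When (3) holds, a multilinear product of Lie words can be extracted.*

Neither part restricts the degree of the polynomial. The minimum cost therefore depends on historical support alone.

**Corollary 3.2 (Exact minimum cost).** *Let $q=\lfloor r\rfloor_2$. The least total update budget for a connected full-support interaction is*

$$Q(r)=q(3r-2q),\qquad r^2\le Q(r)\le\tfrac98r^2.$$

*Balanced Lie words attain it. Without connectedness, the total update budget still exceeds $r^2/2$.*

The cost of each product of Lie words is also determined exactly.

**Proposition 3.3 (Products of Lie words).** *Let the letter sets of Lie words $\tau_1,\dots,\tau_k$ partition $\{x_1,\dots,x_r\}$, with single letters allowed. The product $\tau_1\cdots\tau_k$ can be extracted with a given budget if and only if $n_0\ge2^k$ and*

$$n_i\ge2^{j-1+d_i}\quad\text{whenever $x_i$ has depth $d_i$ in $\tau_j$.}$$

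This covers the mixed response in source Theorem 2.1. For updates $\mathrm{Id}+\eta y_iX_i$ applied in the order $1,\dots,r$, the derivative $\partial_{y_1}\cdots\partial_{y_r}$ of the final readout at $y=0$ equals $\eta^rI_{x_1\cdots x_r}$. A call at any target can be simulated by one call at $y_i=1$. Hence the $2^r$ readouts of the source's Boolean-cube probe are necessary, even with full access to the state.

**From calls to ranks.** Two results yield these lower bounds. For a polynomial $P$, define a matrix indexed by pairs of words, and its rank:

$$\Gamma_i(P)[u,v]=P_{ux_iv},\qquad \rho_i(P)=\operatorname{rank}\Gamma_i(P).$$

A *least-squares learner* has $h(\theta)=g^\top\theta$ and $\Phi_j^\eta=I+\eta M_j$, where $-M_j$ is symmetric with spectrum in $[1,7]$. This update is a gradient step on $\frac12\|(-M_j)^{1/2}\theta\|^2$. One call is equivalent to one matrix–vector product with $M_j$.

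**Proposition 3.4 (Rank lower bound).** *Let $n<\rho_i(P)$. There are $\varepsilon>0$ and a random least-squares learner, in which only $M_i$ is random, with the following property. Every adaptive randomized estimate that uses at most $n$ products with $M_i$ misses $I_P$ by more than $\varepsilon$ with probability at least $0.9$.*

The error $\varepsilon$ does not depend on $\eta$. By bounded convergence, a procedure that extracts $P$ must therefore have $n_i\ge\rho_i(P)$.

**Theorem 3.5 (Kraft inequality for Lie polynomials).** *Every connected full-support polynomial satisfies*

$$\sum_{i=1}^r\frac1{\lfloor\rho_i(P)\rfloor_2}\le1.$$

For one Lie word, this follows from Kraft's identity $\sum_i2^{-d_i}=1$. In a sum of brackets, terms can cancel and ranks can fall. The theorem says that the ranks cannot all fall below what a single binary tree allows. Its proof, in Appendix C, is an exchange argument on spanning trees.

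## 4 THE CHEAPEST INTERACTIONS SURVIVE IN DEEPLINEAR

A cheap bracket is of little use if it vanishes for the learner under study. Consider the source's DeepLinear model $f(k;A,w)=w^\top Ak$, where $w$ now denotes a parameter vector. Its predictor is $\beta=A^\top w$, and its squared-loss fields are

$$X_i=(y_i-w^\top Ak_i)L_{k_i},\qquad L_k(A,w)=(wk^\top,Ak).$$

Put $H_0=A_0^\top A_0+\|w_0\|^2I$.

**Proposition 4.1 (Survival of every Lie word).** *Fix nonzero targets, and draw independent uniform unit keys in dimension at least three. Assume $H_0\ne0$ if $r$ is odd and $\beta_0\ne0$ if $r$ is even. Almost surely, $\mathcal L_{X_\tau}\beta(\theta_0)\ne0$ for every Lie word $\tau$ on the $r$ histories.*

Source Theorem 3.1 obtains survival of the single-ordering coefficient under the same initialization conditions. Under the hypotheses above, $Q(r)$ updates suffice to expose a nonzero connected signal in the predictor. The proof is in Appendix E.

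## 5 RELATED WORK

**Sequential order effects.** The setting and the permutation contrast come from Anonymous (2026). The contrast also appears in Xu (2026, Theorem D.1). Sweeney (2026) uses pairwise brackets to choose a training order.

**Commutator formulas.** Nested group commutators approximate brackets by running flows forward and backward (Mauhart & Michor, 1992; Childs & Wiebe, 2012; Feleqi & Rampazzo, 2017). Their length is $\Lambda(\tau)$, and depth-dependent smoothness assumptions are familiar in that literature. Recursion (1) is an elementary variant that replaces inversion by subtraction. The replay formula combines the Magnus expansion (Magnus et al., 1966) with polynomial extrapolation.

**Brunnian words.** The closest lower bound we know concerns nontrivial free-group words that become trivial when any generator is deleted. These solve the picture-hanging puzzle (Demaine et al., 2014). Balanced commutators give length $Q(r)$, and the quadratic lower bound for such words is due to Gartside & Greenwood (2007). That result concerns one group word. Our bounds hold for arbitrary real combinations of trajectories and for adaptive nonlinear procedures, and they constrain each history's budget separately.

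**Proof tools.** Coefficient-matrix ranks are a standard tool in noncommutative complexity (Nisan, 1991). Gaussian conditioning is standard for matrix–vector lower bounds (Simchowitz et al., 2018). The tree moments in Appendix C are the configuration pairing (Sinha, 2005), and Lemma C.1 restates relations of Ree (1958) and Arnold (1969). The halving step in Appendix D.3 uses the principle behind Theorem 2.6 of Mao & Wu (2022): logarithmically many comparisons isolate one permutation from a small set. To our knowledge, the branching lemma C.2, Theorem 3.5 and the resulting exact budgets are new.

## 6 DISCUSSION AND LIMITATIONS

Historical support fixes the earliest power of $\eta$ at which an interaction appears. It also fixes a quadratic minimum cost of measurement. The cost of a particular Lie word depends on its shape and ranges from quadratic to exponential.

We count exact evaluations. The signal still has size $\eta^r$, so the need for numerical precision remains. Remainder constants depend on $r$ and on the learner, and long replay words may require smaller steps. The lower bounds use high-dimensional states and do not exclude savings for a fixed architecture. For procedures restricted to forward trajectories, the optimal update count lies between $\Lambda(\tau)$ and $\Lambda(\tau)(r+1)(r+2)/4$, and we do not determine it.

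## APPENDIX ROADMAP

Appendix A analyzes the constructions. Appendix B converts ranks into lower bounds on calls. Appendix C proves the Kraft inequality. Appendix D derives the budget law and the bound without replay. Appendix E treats DeepLinear.

## A VIRTUAL UPDATES AND REPLAY

Write $\|\cdot\|_k$ for a $C^k$ norm on a compact set. Norms on the right of an estimate are taken on a slightly larger compact set. Only finitely many enlargements occur. The identity

$$f(\theta+\delta Y(\theta))-f(\theta)=\delta\int_0^1Df(\theta+s\delta Y(\theta))\,Y(\theta)\,ds\tag{4}$$

and the chain rule give, for $Y$ bounded in $C^k$ and small $\delta\ge0$,

$$\|f\circ(\mathrm{Id}+\delta Y)-f\|_k\le C\delta\|f\|_{k+1}.\tag{5}$$

### A.1 Proof of Theorem 2.1(a)

Each node in (1) calls each child twice, which gives the call count.

For a subtree $\sigma$ with $|\sigma|$ leaves, write $\Phi_\sigma=\mathrm{Id}+\eta^{|\sigma|}Y_\sigma$. If its root has depth $k$ in $\tau$, we claim that $X_\sigma\in C^{k+1}$ and

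$$\|Y_\sigma\|_{k+1}=O(1),\qquad\|Y_\sigma-X_\sigma\|_k=O(\eta).\tag{6}$$

At a leaf, $Y_{x_i}=X_i+\eta R_i^\eta$, so this follows from the hypothesis.

Let $\sigma=[\mu,\nu]$, $a=|\mu|$ and $b=|\nu|$. Applying (4) twice in (1) gives

$$Y_\sigma(\theta)=\int_0^1\Big\{DY_\nu\big(\theta+s\eta^aY_\mu(\theta)\big)Y_\mu(\theta)-DY_\mu\big(\theta+s\eta^bY_\nu(\theta)\big)Y_\nu(\theta)\Big\}\,ds.$$

The children have depth $k+1$. By induction, $Y_\mu$ and $Y_\nu$ are bounded in $C^{k+2}$, so $Y_\sigma$ is bounded in $C^{k+1}$. By (5), removing the shifts inside $DY_\nu$ and $DY_\mu$ changes the expression by $O(\eta)$ in $C^k$. What remains is $[Y_\mu,Y_\nu]$. The children are $O(\eta)$-close to $X_\mu,X_\nu\in C^{k+2}$ in $C^{k+1}$, so this bracket is $O(\eta)$-close to $X_\sigma\in C^{k+1}$ in $C^k$. This proves (6).

At the root, $\Phi_\tau=\mathrm{Id}+\eta^rX_\tau+O(\eta^{r+1})$. Taylor's theorem for $h\in C^2$ finishes the proof. □

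### A.2 Sufficiency in Proposition 3.3

Put $U_\sigma f=f\circ\Phi_\sigma$. For a smooth learner, the preceding induction works with any number of additional derivatives. Thus $Y_\sigma\to X_\sigma$ in every $C^m$ on compact sets. By (4), if $f^\eta\to f$ in this sense, then so does $\eta^{-|\sigma|}(U_\sigma-I)f^\eta\to\mathcal L_{X_\sigma}f$. Hence

$$\eta^{-r}\big((U_{\tau_1}-I)\cdots(U_{\tau_k}-I)h\big)(\theta_0)\longrightarrow I_{\tau_1\cdots\tau_k}.$$

Evaluating $(U_\sigma-I)f$ at one state takes one call to $\Phi_\sigma$ and two calls to $f$. The displayed expression therefore uses $2^k$ readouts and $2^{j-1}$ calls to $\Phi_{\tau_j}$. This is the stated budget. □

### A.3 Proof of Theorem 2.1(c)

In the free group on $\gamma_1,\dots,\gamma_r$, define

$$g_{x_i}=\gamma_i,\qquad g_{[\mu,\nu]}=g_\mu g_\nu g_\mu^{-1}g_\nu^{-1}.$$

Written out, $g_\tau$ has $\Lambda(\tau)$ letters, half of them inverses. For an integer $s\ge-1$, replace each $\gamma_i^{-1}$ by $\gamma_i^s$ and call the result $w_s$. For $s\ge0$, this is a forward schedule of length $(s+1)\Lambda(\tau)/2$. Also $w_{-1}=g_\tau$.

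Let $m(s)$ be the image of $w_s$ under $\gamma_i\mapsto1+x_i$, with terms of degree above $r$ discarded. Since $(1+x_i)^s=\sum_j\binom sjx_i^j$, each coefficient of $m(s)$ is a polynomial in $s$ of degree at most $r$. Its $(r+1)$st finite difference vanishes, so

$$\sum_{s=0}^r(-1)^s\binom{r+1}{s+1}m(s)=m(-1).\tag{7}$$

If series $A$ and $B$ begin with $1+\mu$ and $1+\nu$, then $ABA^{-1}B^{-1}=1+(AB-BA)A^{-1}B^{-1}$ begins with $1+[\mu,\nu]$. By induction, $m(-1)=1+\tau$.

Put $U_if=f\circ\Phi_i^\eta$ and $W_i=U_i-I$. A schedule $i_1,\dots,i_m$ has final readout $(U_{i_1}\cdots U_{i_m}h)(\theta_0)$. By (7), the contrast in the theorem equals $(\tau(W_1,\dots,W_r)h)(\theta_0)$ plus a fixed finite combination of terms with more than $r$ factors $W_i$.

Equations (4) and (5) give

$$\|W_if\|_{k-1}\le C\eta\|f\|_k\quad(1\le k\le r+1),$$

$$\|(W_i-\eta\mathcal L_{X_i})f\|_{k-2}\le C\eta^2\|f\|_k\quad(2\le k\le r+1).$$

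In a term with more than $r$ factors, apply the first estimate to the $r+1$ factors nearest $h$, and $\|W_if\|_0\le2\|f\|_0$ to the others. The term is $O(\eta^{r+1})$.

In each word of $\tau(W)h$, replace the factors by $\eta\mathcal L_{X_i}$ one at a time, as in the source's Appendix B. Each replacement uses $r+1$ derivatives of $h$ and costs $O(\eta^{r+1})$. The result is $\eta^rI_\tau+O(\eta^{r+1})$. □

## B COEFFICIENT RANKS BOUND THE NUMBER OF CALLS

### B.1 Adaptive linear queries

**Lemma B.1 (An unobserved direction).** *Let $F$ be a real polynomial on a finite-dimensional Euclidean space $\mathcal E$. Fix a family of linear maps on $\mathcal E$, called queries. Suppose there is $\kappa>0$ such that any set of at most $n$ queries has a common unit null vector $E_*$ with $|DF(0)E_*|\ge\kappa$. Then there are $\varepsilon>0$ and a random $E$ with $\|E\|\le1$ such that every adaptive randomized estimate from $n$ queries to $E$ misses $F(E)$ by more than $\varepsilon$ with probability at least $0.9$.*

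*Proof.* Let $G$ be standard Gaussian in $\mathcal E$. Put $E=tG$ and $\varepsilon=t\kappa/20$. Choose $t>0$ so small that, with probability at least $0.98$,

$$\|tG\|\le1,\qquad|F(tG)-F(0)-t\,DF(0)G|\le\varepsilon.\tag{8}$$

Extend the estimator arbitrarily to transcripts on which it is undefined, and condition on its internal randomness. Let $\mathcal N$ be the common kernel of the queries made so far. Given their answers, the component of $G$ orthogonal to $\mathcal N$ is determined, and its component in $\mathcal N$ is standard Gaussian. This follows by induction: given the past, the next query is a fixed linear map, and it reveals the projection of $G$ onto a fixed subspace of $\mathcal N$.

At termination, $t\,DF(0)G$ is therefore conditionally Gaussian with standard deviation at least $t\kappa$. The estimate lies within $2\varepsilon$ of $F(0)+t\,DF(0)G$ with probability at most

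$$\frac{4\varepsilon}{t\kappa\sqrt{2\pi}}<0.08.$$

So with probability at least $0.9$, event (8) holds and the error exceeds $\varepsilon$. Conditioning on $\|E\|\le1$ cannot decrease this probability. □

### B.2 Proof of Proposition 3.4

Let $m=\deg P$. Let $\mathcal F$ have an orthonormal basis $e_u$ indexed by words of length less than $m$. Define $S_je_u=e_{ux_j}$, interpreted as zero if the word is too long. Then $\|S_j\|\le1$, so $B_j=4I+S_j+S_j^\top$ has spectrum in $[2,6]$. On $\mathcal F\oplus\mathcal F$, set

$$M_j=-(B_j\oplus B_j),\qquad\theta_0=(e_\emptyset,0),\qquad g=(0,e_\emptyset).$$

For $w=x_{i_1}\cdots x_{i_k}$, write $M_w=M_{i_k}\cdots M_{i_1}$, and extend this linearly to polynomials. For linear fields, $I_P=g^\top M_P\theta_0$.

For words $u,v$ of length less than $m$,

$$M_u\theta_0=(a_u,0),\qquad M_v^\top g=(0,b_v).$$

Here $a_u$ is $\pm e_u$ plus a combination of basis vectors of shorter words. The same holds for $b_v$, with the reversal of $v$ in place of $u$. Thus $(a_u)$ and $(b_v)$ are bases of $\mathcal F$, and

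$$K=\sum_{u,v}\Gamma_i(P)[u,v]\,a_ub_v^\top$$

has rank $\rho=\rho_i(P)$.

Let $\mathcal E$ be the space of symmetric matrices on $\mathcal F\oplus\mathcal F$, with the Frobenius norm. Replace $M_i$ by $M_i+E$, and call the resulting interaction $F(E)$. For $\|E\|\le1$, this is a least-squares learner. A product with $M_i+E$ is equivalent to a query $E\mapsto E\xi$. For $z=(z_1,z_2)$, the product rule gives

$$DF(0)[zz^\top]=\sum_{u,v}\Gamma_i(P)[u,v]\,g^\top M_vzz^\top M_u\theta_0=z_1^\top Kz_2.$$

Take a singular value decomposition $K=\sum_{s=1}^\rho\lambda_sp_sq_s^\top$, with all $\lambda_s>0$. On the $\rho$-dimensional span of the vectors $(p_s,q_s)$,

$$z_1^\top Kz_2\ge\kappa\|z\|^2,\qquad\kappa=\tfrac12\min_s\lambda_s.$$

Given $n<\rho$ query vectors, this span contains a unit $z$ orthogonal to all of them. Then $E_*=zz^\top$ satisfies the hypothesis of Lemma B.1. □

### B.3 Proof of Theorem 2.1(b)

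The *multidegree* of a word is its vector of letter counts.

**Lemma B.2 (Prefix count).** *Suppose all words of $P$ have the same multidegree. Then $\rho_i(P)$ is at least the number of distinct multidegrees of $u$ among the factorizations $ux_iv$ of words of $P$.*

*Proof.* Choose one nonzero entry $(u_s,v_s)$ of $\Gamma_i(P)$ for each such multidegree. For $s\ne t$, the word $u_sx_iv_t$ has the wrong total multidegree. The selected submatrix is therefore diagonal and nonsingular. □

The expansion of $\tau$ has one word for each choice of order at its internal nodes, and these words are distinct. There are $d_i$ subtrees branching off the path from the root to $x_i$. Each can be placed before or after $x_i$ independently of the others. Lemma B.2 gives

$$\rho_i(\tau)\ge2^{d_i}.\tag{9}$$

Proposition 3.4 now proves Theorem 2.1(b). □

### B.4 The readout as an additional history

Introduce a letter $x_0$, put $\operatorname{ad}_xZ=[x,Z]$, and define

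$$\widehat P=P(\operatorname{ad}_{x_1},\dots,\operatorname{ad}_{x_r})\,x_0.$$

This is a Lie polynomial. Its terms ending in $x_0$ sum to $Px_0$. So if $P$ has full support, then $\widehat P$ has full support on $r+1$ letters.

**Lemma B.3 (Adjoining the readout).** *A procedure that extracts $P$ has $n_0\ge\rho_0(\widehat P)$ and $2n_i\ge\rho_i(\widehat P)$ for $i\ge1$.*

*Proof.* Take any least-squares learner with data $M_0,\dots,M_r,\theta_0,g$. Build a second learner on pairs $(\theta,\xi)$, with initial state $(\theta_0,g)$ and

$$X_j(\theta,\xi)=(M_j\theta,-M_j\xi),\qquad R_j^\eta=0,\qquad h(\theta,\xi)=\xi^\top M_0\theta.$$

For every polynomial $Z$,

$$\mathcal L_{X_j}(\xi^\top M_Z\theta)=\xi^\top(M_ZM_j-M_jM_Z)\theta=\xi^\top M_{[x_j,Z]}\theta.$$

Thus $I_P$ for the second learner equals $I_{\widehat P}$ for the first. A call to update $j$ uses two products with $M_j$, and a readout uses one product with $M_0$. Apply Proposition 3.4 to $\widehat P$. □

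*Necessity in Proposition 3.3.* For $P=\tau_1\cdots\tau_k$, the Jacobi identity gives $\widehat P=[\tau_1,[\tau_2,\dots,[\tau_k,x_0]\dots]]$. In this Lie word, $x_0$ has depth $k$, and a letter of depth $d_i$ in $\tau_j$ has depth $j+d_i$. Combine (9) with Lemma B.3. □

## C PROOF OF THE KRAFT INEQUALITY

### C.1 Tree moments

Let $\ell=\sum_\pi c_\pi\pi$ be a nonzero multilinear Lie polynomial on a finite letter set $V$, where $\pi$ ranges over the orderings of $V$. For a directed graph $G$ on $V$, define

$$c(G)=\sum_\pi c_\pi\prod_{(a\to b)\in G}\mathbf 1[a\text{ precedes }b\text{ in }\pi].$$

An *exchange family* on $V$ is a nonempty set $\mathcal T$ of undirected spanning trees with the following property. Whenever $T\in\mathcal T$ contains distinct edges $ab$ and $bb'$, at least one of

$$T-ab+ab',\qquad T-bb'+ab'\tag{10}$$

belongs to $\mathcal T$.

**Lemma C.1 (Moment relations).**

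*(i) If the underlying graph of $G$ is disconnected, then $c(G)=0$.*

*(ii) Reversing an edge of an oriented spanning tree changes the sign of its moment.*

*(iii) The spanning trees with nonzero moment form an exchange family.*

*Proof.* (i) By linearity, it suffices to treat a Lie word $[\mu,\nu]$. We use induction on its length, the case of one letter being vacuous. If no arrow joins the letters of $\mu$ and $\nu$, then $\mu\nu$ and $\nu\mu$ have equal moments, which cancel. Otherwise, the restriction of $G$ to one of the two letter sets is disconnected. The moment of each of $\mu\nu$ and $\nu\mu$ is either zero or the product of the two restricted moments. That product vanishes by induction.

(ii) The two moments sum to the moment of the tree with the edge deleted, which is zero by (i).

(iii) The directed path that follows an ordering $\pi$ has moment $c_\pi$, so the family is nonempty. Let $\chi_1,\chi_2,\chi_3$ be the indicators for the arrows $a\to b$, $b\to b'$ and $b'\to a$. Every ordering satisfies exactly one or exactly two of these arrows. Hence

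$$\chi_1\chi_2+\chi_2\chi_3+\chi_3\chi_1=\chi_1+\chi_2+\chi_3-1.$$

Multiply by the indicators of any orientation of $T-ab-bb'$, and sum against $c_\pi$. The right side vanishes by (i). Up to signs, the left side consists of the moments of $T$ and of the two trees in (10). If the first is nonzero, so is one of the others. □

### C.2 A vertex with many independent branches

Give each colour $i\in\{1,\dots,r\}$ a weight $p_i>0$, and put $p(C)=\sum_{i\in C}p_i$. Give each vertex $v\in V$ a nonempty colour set $C_v$, and put $C(B)=\bigcup_{v\in B}C_v$.

A *fresh sequence* at $v$ in a tree $T$ is a list $B_1,\dots,B_t$ of components of $T-v$ such that

$$C(B_j)\not\subseteq C_v\cup C(B_1)\cup\dots\cup C(B_{j-1})\qquad(1\le j\le t).$$

The empty list is allowed.

**Lemma C.2 (Branching).** *Every exchange family contains a tree with a vertex $v$ and a fresh sequence at $v$ whose length $t$ satisfies*

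$$2^t\,p(C_v)\ge p(C(V)).$$

*Proof.* We use a restriction property. Suppose $T\in\mathcal T$ and $U\subseteq V$ induces a subtree $T[U]$. Consider the trees on $U$ that can replace $T[U]$ while keeping the whole tree in $\mathcal T$. They form an exchange family on $U$, because an exchange within $U$ changes no other edge.

Induct on $|V|$, for all assignments of colour sets. If $|V|=1$, take $t=0$. Otherwise choose a vertex $a$ maximizing $p(C_a)$. Then choose $T\in\mathcal T$ maximizing the degree $k$ of $a$.

*The star case.* Suppose $k=|V|-1$. Scan the neighbours of $a$, and keep each one that adds a colour not in $C_a$ or in a previously kept neighbour. This produces a fresh sequence of some length $t$ which, together with $a$, covers $C(V)$. By the choice of $a$,

$$p(C(V))\le(t+1)\,p(C_a)\le2^tp(C_a).$$

Now suppose $k+1<|V|$, and let $V_1,\dots,V_k$ be the components of $T-a$.

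*Step 1: rebuild the branches.* For $j=1,\dots,k$ in turn, apply the induction hypothesis to the restriction to $V_j$, and substitute the tree it provides. We continue to call the whole tree $T$. It remains in $\mathcal T$, and $a$ still has degree $k$. Each $T[V_j]$ now has a vertex $v_j$ with a fresh sequence of length $t_j$ such that

$$2^{t_j}p(C_{v_j})\ge p(C(V_j)).\tag{11}$$

*Step 2: move the attachments.* Let $b$ be the neighbour of $a$ in $V_j$. If $b\ne v_j$, let $b'$ be the next vertex on the path from $b$ to $v_j$. In $T-bb'+ab'$, the vertex $a$ has degree $k+1$, so that tree is not in $\mathcal T$. By (10), $T-ab+ab'\in\mathcal T$. Repeating this move attaches $a$ directly to every $v_j$ and leaves every $T[V_j]$ unchanged.

*Step 3: rebuild the centre.* The set $U=\{a,v_1,\dots,v_k\}$ now induces a subtree, and $|U|<|V|$. Give it the colour sets $C'_a=C_a$ and $C'_{v_j}=C(V_j)$. The induction hypothesis provides a replacement tree $S$ on $U$, a vertex $v$, and a fresh sequence of length $s$ for these colour sets, with

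$$2^sp(C'_v)\ge p(C(V)).\tag{12}$$

Let $T^*\in\mathcal T$ be the tree obtained by substituting $S$. Each component $D$ of $S-v$ extends to the component $D\cup\bigcup_{v_l\in D}V_l$ of $T^*-v$. The original colour set of this component is $C'(D)$.

If $v=a$, the extended sequence proves the claim by (12).

If $v=v_j$, the components of $T[V_j]-v_j$ are also components of $T^*-v_j$. List the $t_j$ components from Step 1 first, followed by the $s$ extended components. The vertex $v_j$ and the first group use only colours in $C(V_j)=C'_{v_j}$, so the combined sequence is fresh. By (11) and (12),

$$2^{t_j+s}p(C_{v_j})\ge2^sp(C(V_j))\ge p(C(V)).\qquad\square$$

### C.3 Proof of Theorem 3.5

*Reduction to one multidegree.* Choose $\omega\in\mathbb Z^r$ such that $\omega\cdot\alpha$ takes distinct values on the multidegrees occurring in $P$. Let $\alpha$ be the minimizer and $P^{(\alpha)}$ the corresponding component. This component is connected and has full support. As $t\downarrow0$,

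$$t^{-\omega\cdot\alpha}P(t^{\omega_1}x_1,\dots,t^{\omega_r}x_r)\longrightarrow P^{(\alpha)}.$$

For $t>0$, this operation multiplies the rows and columns of each $\Gamma_i(P)$ by nonzero scalars. Rank cannot increase in a limit, so $\rho_i(P^{(\alpha)})\le\rho_i(P)$ for all $i$. We may therefore assume $P=P^{(\alpha)}$.

*Polarization.* Let $V$ contain $\alpha_i\ge1$ vertices of colour $i$. Replace $x_i$ by the sum of the letters of colour $i$, and keep the part that is multilinear in $V$. This is a nonzero Lie polynomial. Its coefficient $c_\pi$ is the coefficient in $P$ of the colour word of $\pi$.

Give each vertex its own colour as a singleton set, and put $p_j=1/\lfloor\rho_j(P)\rfloor_2$. These weights are defined because full support gives $\rho_j(P)\ge1$. Lemmas C.1 and C.2 provide a tree $T$ with nonzero moment, a vertex $v$ of some colour $i$, and a fresh sequence $B_1,\dots,B_t$ at $v$ such that

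$$\sum_{j=1}^rp_j\le2^tp_i.\tag{13}$$

*Branches give rank.* Fix $J\subseteq\{1,\dots,t\}$. For $j\in J$, orient all edges within $B_j\cup\{v\}$ toward $v$. Orient all other edges away from $v$. By Lemma C.1(ii), the moment is still nonzero. Hence some ordering with $c_\pi\ne0$ respects this orientation. In that ordering, the predecessors of $v$ are exactly $\bigcup_{j\in J}B_j$.

Each $B_j$ contains a colour absent from $B_1,\dots,B_{j-1}$. Their colour-count vectors are therefore linearly independent, and the $2^t$ choices of $J$ give distinct prefix multidegrees. Lemma B.2 yields $2^t\le\rho_i(P)$, and hence $2^t\le\lfloor\rho_i(P)\rfloor_2$. The right side of (13) is at most one. □

## D PROOFS OF THE REMAINING COST BOUNDS

### D.1 Proof of Theorem 3.1

Necessity of (2) follows from Proposition 3.4 and Theorem 3.5. For (3), apply Theorem 3.5 to $\widehat P$, and use Lemma B.3 together with $\lfloor2n\rfloor_2=2\lfloor n\rfloor_2$.

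For sufficiency, we use the converse of Kraft's inequality (Cover & Thomas, 2006, Theorem 5.2.1): positive integers $k_i$ with $\sum_i2^{-k_i}\le1$ are the lengths of a binary prefix code. Suppressing nodes with one child turns its code tree into a Lie word with depths at most $k_i$.

Under (2), take $k_i=\lfloor\log_2n_i\rfloor$. These are positive because $r\ge2$. Apply Theorem 2.1(a).

Under (3), take $k_0=\lfloor\log_2n_0\rfloor\ge1$, and $k_i=1+\lfloor\log_2n_i\rfloor$ for $i\ge1$. In the resulting tree, let $\tau_1,\dots,\tau_k$ be the subtrees branching off the path from the root to leaf $0$, listed from the root downward. Then $k\le k_0$, and a letter of depth $d_i$ in $\tau_j$ satisfies $j+d_i\le k_i$. Proposition 3.3 extracts $\tau_1\cdots\tau_k$ within the budget. □

### D.2 Proof of Corollary 3.2

By Proposition 3.4, full support forces $n_i\ge1$ for every $i\ge1$. By D.1, every feasible connected budget dominates $(2^{d_i})_i$ for some Lie word. It remains to minimize $\Lambda(\tau)$.

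Suppose a deepest pair of sibling leaves has depth $D$, and another leaf has depth $d\le D-2$. Merging the pair and splitting the shallow leaf changes the cost by $3(2^d-2^{D-1})<0$. So in an optimal tree, the depths differ by at most one. The identity $\sum_i2^{-d_i}=1$ then gives $2q-r$ leaves of cost $q$ and $2(r-q)$ leaves of cost $2q$. The total is $q(3r-2q)$. Moreover,

$$Q(r)-r^2=(r-q)(2q-r)\ge0,\qquad\tfrac98r^2-Q(r)=\tfrac18(3r-4q)^2\ge0.$$

Without connectedness, Theorem 3.5 for $\widehat P$ and Lemma B.3 give $\sum_{i\ge1}1/n_i<2$. The Cauchy–Schwarz inequality gives $\sum_{i\ge1}n_i>r^2/2$. □

### D.3 Proof of Theorem 2.1(d)

Let $\ell=\sum_\pi c_\pi\pi$ be a nonzero multilinear Lie polynomial, and let $\Sigma=\{\pi:c_\pi\ne0\}$.

Start with all orderings in $\Sigma$. While more than one remains, choose a pair of letters on which the remaining orderings disagree. Impose an arrow on that pair which at most half of them satisfy, and discard the others. After at most $\log_2|\Sigma|$ steps, exactly one ordering remains. The graph $G$ of imposed arrows therefore has $c(G)\ne0$. By Lemma C.1(i), it is connected and so has at least $r-1$ arrows. Hence $|\Sigma|\ge2^{r-1}$.

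It remains to show that any procedure needs $|\Sigma|$ readouts. Use the shifts $S_j$ of B.2 on words of length at most $r$, and set

$$\Phi_j^\eta=I+\eta S_j,\qquad\theta_0=e_\emptyset,\qquad h(\theta)=\sum_\pi E_\pi\langle e_\pi,\theta\rangle,$$

where the vector $E$ is indexed by the orderings of all $r$ letters. Update calls reveal nothing about $E$. A trajectory without repeated letters has readout $\eta^rE_\pi$ if it is the full ordering $\pi$, and readout zero if it is shorter. The target is $I_\ell=\sum_\pi c_\pi E_\pi$.

Fewer than $|\Sigma|$ readouts leave some coordinate in $\Sigma$ unqueried. Lemma B.1 applies with $\kappa=\min_{\pi\in\Sigma}|c_\pi|$. The resulting error does not depend on $\eta$, which rules out extraction. □

## E PROOF OF DEEPLINEAR SURVIVAL

For a skew-symmetric matrix $\Omega$, define the linear field $J_\Omega(A,w)=(A\Omega,0)$. Write $a\wedge b=ab^\top-ba^\top$. Direct substitution gives

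$$[L_a,L_b]=J_{a\wedge b},\qquad[J_\Omega,L_b]=L_{\Omega b},\qquad[J_\Omega,J_{\Omega'}]=J_{\Omega\Omega'-\Omega'\Omega}.$$

For orthonormal $a,b,c$, it follows that

$$[L_a,L_b]=J_{a\wedge b},\qquad[J_{a\wedge b},L_b]=L_a,\qquad[J_{a\wedge c},J_{c\wedge b}]=J_{a\wedge b}.\tag{14}$$

We claim that, for any Lie word $\sigma$, unit keys can be chosen so that the corresponding bracket of the fields $L_{k_i}$ equals:

- $\pm L_a$, for any prescribed unit vector $a$, if $|\sigma|$ is odd;
- $\pm J_{a\wedge b}$, for any prescribed orthonormal pair $a,b$, if $|\sigma|$ is even.

This is immediate for one letter. The two children of a longer word have disjoint letter sets, so their keys can be chosen separately. The three identities in (14) supply the induction step when the children have odd–odd, mixed, and even–even lengths, respectively. The last case uses the third dimension.

At the initial state,

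$$\mathcal L_{L_a}\beta=H_0a,\qquad\mathcal L_{J_\Omega}\beta=\Omega^\top\beta_0.$$

For odd $r$, choose $a$ with $H_0a\ne0$. For even $r$, choose $b=\beta_0/\|\beta_0\|$ and a unit vector $a\perp b$, so that $(a\wedge b)^\top\beta_0=-\|\beta_0\|a\ne0$. In both cases, $\mathcal L_{\tau(L_{k_1},\dots,L_{k_r})}\beta(\theta_0)\ne0$ for some unit keys.

The field $X_i$ is the sum of $y_iL_{k_i}$, which is odd in $k_i$, and a term that is even in $k_i$. By multilinearity, the part of $\mathcal L_{X_\tau}\beta(\theta_0)$ that is odd in every key equals

$$y_1\cdots y_r\,\mathcal L_{\tau(L_{k_1},\dots,L_{k_r})}\beta(\theta_0).$$

Thus $\mathcal L_{X_\tau}\beta(\theta_0)$ is a polynomial in the keys that does not vanish identically on the product of unit spheres. That product is a connected real-analytic manifold, so the zero set has measure zero. There are finitely many Lie words on $r$ letters, which proves Proposition 4.1. □
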